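# Long lists for a few hidden symbols: A square-root law for absolute symbol secrecy of algebraic sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the list of a deterministic list-source code must be if its codeword is to be exactly independent of every set of $\mu n$ symbols of a memoryless source with a fixed finite alphabet. The known lower bound on the list exponent is linear in $\mu$. We show that, for sources with rational probabilities, the optimal exponent is $\sqrt{2V\mu}+\Theta(\mu\log(1/\mu))$ as $\mu\to0$, where $V$ is the varentropy. We determine it to the same precision for all algebraic probabilities. It then depends on the Galois conjugates of the source distribution, and it need not vanish with $\mu$. For arbitrary real probabilities, the rational formula holds once a leakage of $\mu^{4\mu n}$ nats is allowed.

## I. Introduction

A list-source code compresses a source below its entropy, so that a codeword determines only a list of candidate messages. Calmon *et al.* [1] introduced these codes as a way to publish most of a message and encrypt the remainder. They measured security by *absolute symbol secrecy*, the largest fraction $\mu$ such that any $\mu n$ source symbols are independent of the codeword. They proved that this requires lists of size at least $e^{n(\mu H-o(1))}$, where $H$ is the source entropy, and that MDS codes meet the bound for uniform sources over large fields.

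The definitions in [1] apply to every memoryless source, but the matching construction uses uniformity. It is therefore natural to ask what a bias in the source costs. One might expect it to change only a constant, since a source can be compressed to nearly uniform bits.

We show that it changes the order of growth. For a source with rational probabilities, the smallest list exponent is
$$\sqrt{2V\mu}+\Theta\big(\mu\ln(1/\mu)\big)\qquad(\mu\to0),$$
where $V$ is the variance of the self-information of one symbol. The reason is that, given any codeword, the self-information of the message keeps its first $\mu n$ moments. Every codeword must then be assigned some unusually likely message, and there are few such messages.

Most of the work goes into showing that this obstruction is sharp, including its constant. Independence consists of exponentially many exact equations, and the encoder has to satisfy them with indivisible messages of unequal probabilities.

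Exactness also makes the answer arithmetic. A code that is secret for a distribution $P$ is secret for every Galois conjugate of $P$ that is itself a distribution. We prove that, for algebraic $P$ and at the precision above, these conjugates are the only further obstruction.

### A. Related work

The linear bound and the MDS construction appear in [1] and in its extended version [2]. For uniform sources, secret encoders are the correlation-immune functions of [3] (see also [4]), and their preimages are orthogonal arrays. For uniform bits, the order $\mu\ln(1/\mu)$ follows from Rao's bound [5] and the Gilbert–Varshamov bound. Rassouli *et al.* [6] study randomized mechanisms that are independent of each single sample.

For biased inputs, Mossel *et al.* [7] and Arpe and Mossel [8] showed that a non-constant function can be correlation immune only for exceptional biases. The argument in [8] expresses immunity as high-order vanishing of a polynomial, and we use the same viewpoint. Algebraic numbers also govern a different exact privacy problem in [9]. We know of no earlier determination of the order of the list exponent for a non-uniform rational source.

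Our converse combines Rao's argument with the idea behind Tietäväinen's covering radius bound [10]: a $t$-wise uniform distribution must reach weights about $\sqrt{nt}$ away from the mean. Boppana *et al.* [11] construct $t$-wise uniform distributions that stay within this order, and others supported on one residue class of weights. We need a version with the sharp constant and with density close to one. It is a discrete analogue of the restricted range inequalities of Mhaskar and Saff [12].

We use the existence theorem for designs of Kuperberg, Lovett and Peled [13]. Its extension to partitions [14] allows a number of parts up to the sixth root of the size of the ground set, which is too few here. We obtain the packings we need from von Neumann's pairing idea [15].

### B. Communication and threat model

The source $X^n$ is i.i.d. with distribution $P$ on $\mathcal X=\{0,\dots,d\}$, where $d\ge1$ and every $P(a)$ is positive. As in [1], Alice publishes $Y=f_n(X^n)$ for a deterministic encoder $f_n$. A decoder maps $Y$ to a list $g_n(Y)$ of $|\mathcal X|^{nL_n}$ sequences, and errs if $X^n\notin g_n(Y)$. Eve knows the code and $P$, observes $Y$, and is computationally unbounded. Her information about the symbols with indices in $\mathcal J$ is $I(X^{(\mathcal J)};Y)$.

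We consider two requirements.

1. *Zero leakage.* Section II states the main result and proves the converse. Section III constructs the codes.
2. *Exponentially small leakage.* Section IV treats this case for arbitrary real probabilities.

Section V gives examples and consequences, and Section VI concludes.

## II. Absolute secrecy and list size: Fundamental limits

### A. Notation

Logarithms are natural. For a positive distribution $Q$, let $H(Q)$ and $V(Q)$ be the mean and variance of $-\ln Q(X)$ when $X\sim Q$. Put
$$t=\lceil\mu n\rceil,\qquad \omega=n\mu\ln(1/\mu).$$
Constants, including those in $O(\cdot)$, depend only on the fixed distributions involved. We take $\mu$ small in terms of these constants and then let $n\to\infty$. The symbol $o(1)$ refers to this last limit. Thus $\mathrm{poly}(n)\le e^{O(t)}\le e^{O(\omega)}$ and $\sum_{i\le t}\binom ni=e^{\omega+O(t)}$.

A *type* is a vector $k=(k_1,\dots,k_d)$ of letter counts, with $k_0=n-\sum_{a\geq1} k_a$. Its type class is $\mathcal T_k$, its empirical distribution is $k/n$, and $p_Q(k)=Q^n(\mathcal T_k)$. Up to polynomial factors [16],
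$$|\mathcal T_k|\approx e^{nH(k/n)},\qquad p_Q(k)\approx e^{-nD(k/n\|Q)}.\tag{1}$$

A function on $\mathcal X^m$ has *degree at most $s$* if it is a sum of functions of at most $s$ coordinates. Let $\Pi_s$ be the orthogonal projection of $L^2(Q^m)$ onto these functions. For $\psi:\mathcal X\to\mathbb C$, the expansion
$$\psi^{\otimes m}(x)=\sum_{\mathcal J}(\mathbb E\psi)^{m-|\mathcal J|}\prod_{i\in\mathcal J}\big(\psi(x_i)-\mathbb E\psi\big)$$
is orthogonal, and $\Pi_s$ keeps the terms with $|\mathcal J|\le s$. If $\mathbb E|\psi|^2=1$, this gives
$$\|\Pi_s\psi^{\otimes m}\|_2^2=\Pr\big[\mathrm{Bin}(m,1-|\mathbb E\psi|^2)\le s\big].\tag{2}$$

If $\zeta$ is a fixed non-constant function of modulus one, then $|\mathbb E\zeta|<1$ and $\|\Pi_s\zeta^{\otimes m}\|_\infty\le\sum_{i\le s}\binom mi2^i|\mathbb E\zeta|^{m-i}$. Hence, for small $\mu$, uniformly over $G$ of degree at most $2\mu m$,
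$$\big|\mathbb E[G\,\zeta^{\otimes m}]\big|\le o(1)\,\mathbb E|G|\qquad(m\to\infty).\tag{3}$$

### B. The optimal list exponent

**Definition 1.** The *secrecy list exponent* $\Lambda(\mu)$ is the infimum of $\limsup_n L_n\ln|\mathcal X|$ over sequences of codes whose error probability tends to zero and which, for all large $n$, satisfy $I(X^{(\mathcal J)};Y)=0$ whenever $|\mathcal J|=t$.

The bound of [1] reads $\Lambda(\mu)\ge\mu H(P)$.

**Definition 2.** The source is *algebraic* if all $P(a)$ are algebraic numbers. Let $\mathbb F$ be the field they generate. The *conjugates* of $P$ are the vectors $(\sigma P(0),\dots,\sigma P(d))$, where $\sigma$ ranges over the embeddings of $\mathbb F$ in $\mathbb C$. They form a finite set $\Gamma$. Let $\Gamma_+$ be the set of conjugates whose entries are all real and positive.

Every conjugate has non-zero entries with sum one, so the members of $\Gamma_+$ are distributions. If $P$ is rational, then $\Gamma=\Gamma_+=\{P\}$.

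**Proposition 1 (Main result).** *Let $P$ be algebraic, and put*
$$H_\mu=\min_{Q\in\Gamma_+}\Big(H(Q)-\sqrt{2V(Q)\mu}\Big).$$
*There is a constant $C$ such that, for all sufficiently small $\mu>0$,*
$$\tfrac12\mu\ln\tfrac1\mu-C\mu\;\le\;\Lambda(\mu)-\big(H(P)-H_\mu\big)\;\le\;C\mu\ln\tfrac1\mu .$$
*In particular, if $P$ is rational, then $\Lambda(\mu)=\sqrt{2V(P)\mu}+\Theta(\mu\ln(1/\mu))$.*

**Remark 1.** We prove the lower bound next. The upper bound is Proposition 7, at the end of Section III.

### C. Converse

Call $A\subseteq\mathcal X^n$ *secret for $Q$* if
$$Q^n\big(A\cap\{X^{(\mathcal J)}=\alpha\}\big)=Q^n(A)\,Q^t(\alpha)\quad\text{for all }|\mathcal J|=t,\ \alpha\in\mathcal X^t.\tag{4}$$
An encoder has zero leakage exactly when all its preimages are secret for $P$. Conditioning on a non-empty secret set preserves the mean of every function of degree at most $t$. The next bound needs only an approximate form of this property.

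**Proposition 2.** *Let $Q$ be a positive distribution, and let $A\ne\varnothing$ satisfy*
$$\big|\mathbb E_Q[G\mid A]-\mathbb E_QG\big|\le n^{-2}\,\mathbb E_Q|G|\tag{5}$$
*for all $G$ of degree at most $t$. Then, for small $\mu$ and large $n$,*
$$\tfrac1n\ln Q^n(A)\ge-H(Q)+\sqrt{2V(Q)\mu}+\tfrac12\mu\ln\tfrac1\mu-O(\mu).$$

*Proof.* Write $H=H(Q)$, $V=V(Q)$ and $s=\lfloor(t-1)/2\rfloor$. The function $\iota(x)=\ln Q^n(x)+nH$ has degree at most one and is $O(n)$. We first find $x^*\in A$ with
$$\iota(x^*)\ge n\big(\sqrt{2V\mu}-O(\mu)\big).\tag{6}$$
If $V=0$, any point of $A$ will do. Otherwise let
$$\xi=\frac{\ln Q+H}{\sqrt V},\qquad \tau=\frac\mu2-\mu^2,\qquad\psi=\sqrt{1-\tau}+\sqrt\tau\,\xi,\qquad G=\Pi_s\psi^{\otimes n}.$$
By (2), $\|G-\psi^{\otimes n}\|_2^2=\Pr[\mathrm{Bin}(n,\tau)>s]$ is exponentially small. Both $G^2$ and $G^2\iota$ have degree at most $t$. So (5) gives $\mathbb E[G^2\mid A]=1+o(1)$ and
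$$\mathbb E[G^2\iota\mid A]=n\sqrt V\,\mathbb E[\psi^2\xi]+o(1)=n\sqrt V\Big(2\sqrt{\tau(1-\tau)}+\tau\,\mathbb E\xi^3\Big)+o(1).$$
The ratio of these two quantities is a weighted average of $\iota$ over $A$, which proves (6).

Next let
$$K(x)=\sum_{|\mathcal J|=s}\ \prod_{i\in\mathcal J}\Big(\frac{\mathbf 1[x_i=x_i^*]}{Q(x_i^*)}-1\Big).$$
Its terms are orthogonal, and $\mathbb EK^2=K(x^*)\ge\binom ns e^{-O(s)}\ge e^{\omega/2-O(t)}$. By (5),
$$\frac{Q^n(x^*)}{Q^n(A)}K(x^*)^2\le\mathbb E[K^2\mid A]\le2K(x^*).$$
Thus $Q^n(A)\ge Q^n(x^*)K(x^*)/2$, and the result follows from (6). ∎

*Proof of the lower bound in Proposition 1.* Equation (4) is a polynomial equation with integer coefficients in the entries of the distribution. A set that is secret for $P$ is therefore secret for every $Q\in\Gamma_+$.

Apply Proposition 2 with the $Q$ that attains $H_\mu$. It shows that the encoder has at most $e^{nH_\mu-\omega/2+O(t)}$ non-empty preimages. The corresponding lists together have $P^n$-probability $1-o(1)$, so they contain at least $e^{nH(P)-o(n)}$ sequences. Dividing gives the bound. ∎

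## III. Code design

We build each preimage of the encoder from small pieces that imitate whole type classes. Part A supplies the pieces. Parts B and C decide how much to take from each type class, allowing real amounts. Part D makes the amounts integers, and Part E assembles the code.

For $z\in\Gamma$, let $\hat z$ be the distribution proportional to $(|z(a)|)_a$. Fix $\eta>0$ such that every entry of every $\hat z$ is at least $3\eta$. Parts A and B do not use algebraicity, and Part A holds for any fixed $\eta>0$.

### A. Packing a type class with designs

A *design* in $\mathcal T_k$ is a non-empty subset whose uniform distribution has the same marginals, on every $t$ coordinates, as the uniform distribution on $\mathcal T_k$.

We use the following consequence of [13, Theorem 1.4]. There is an absolute constant $c_1$ with this property. Suppose that $1\le t\le b\le v$, that $N\binom bs/\binom vs$ is an integer for $1\le s\le t$, and that
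$$\min\Big\{N,\tbinom vb-N\Big\}\ge(c_1v/t)^{c_1t}.$$
Then there are $N$ distinct $b$-subsets of a $v$-set that cover all $t$-subsets equally often. By inclusion–exclusion, their indicator vectors form a binary design in our sense.

**Proposition 3.** *For the types with $\min_{0\le a\le d}k_a\ge\eta n$, there are positive integers $N_k\le e^{O(\omega)}$ such that:*

*(i) $\mathcal T_k$ contains $(1-o(1))|\mathcal T_k|/N_k$ disjoint designs of size $N_k$, uniformly in $k$;*

*(ii) over any set of such types with diameter $O(t)$, the least common multiple of the $N_k$ is at most $e^{O(\omega)}$.*

*Proof.* Let $\ell(v,s)=\operatorname{lcm}(v-s+1,\dots,v)$. The exponent of a prime $p$ in $\binom vs$ is
$$\sum_{e\ge1}\big(\lfloor v/p^e\rfloor-\lfloor(v-s)/p^e\rfloor-\lfloor s/p^e\rfloor\big).$$
Each term is $0$ or $1$. It is $0$ if $(v-s,v]$ contains no multiple of $p^e$, and it is $1$ if there is such a multiple and $p^e>s$. Hence
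$$\tbinom vs\ \Big|\ \ell(v,s)\ \Big|\ \tbinom vs\operatorname{lcm}(1,\dots,s).\tag{7}$$
Let $r=\lceil C_0\omega\rceil$ for a large constant $C_0$, and put
$$v_a=k_a+\dots+k_d,\qquad N'=\prod_{a=0}^{d-1}2^r\ell(v_a,t),\qquad N_k=2^rN'.$$
Over a set of types of diameter $O(t)$, all the integers entering $\ell(v_a,t)$ for a given $a$ lie in one interval of length $O(t)$. Since $\operatorname{lcm}(1,\dots,s)=e^{O(s)}$, (7) gives (ii) and the bound on $N_k$.

*One design.* By (7) and the quoted theorem, for each $a<d$ there is a binary design of length $v_a$, weight $k_a$ and size $2^r\ell(v_a,t)$. The size condition holds because $C_0$ is large and $\binom{v_a}{k_a}\ge2^{\eta n}$. Use the first design to place the letter $0$, the second to place the letter $1$ in the remaining positions, and so on.

Conditionally on the earlier stages, each stage has the correct law on any $t$ of its positions. The result is therefore a design $D\subseteq\mathcal T_k$ of size $N'$.

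*Cells.* Pair the positions as $(1,2),(3,4),\dots$, and let the group of swaps within pairs act on $\mathcal T_k$. A sequence with $m$ pairs of unequal letters has an orbit that we identify with $\mathbb F_2^m$. Call the orbit *large* if $m\ge\eta n/4$.

Under the i.i.d. law $k/n$, each pair is unequal with probability at least $\eta$. Hoeffding's inequality and (1) show that all but a fraction $e^{-c_2n}$ of $\mathcal T_k$ lies in large orbits, where $c_2>0$ does not depend on $\mu$.

For a large orbit we have $r\le m$ and $2^r>\sum_{i<t}\binom ni$. By the Gilbert–Varshamov argument, $\mathbb F_2^m$ has an $r$-dimensional subspace that is uniform on every $t$ coordinates. Call its $2^{m-r}$ cosets *cells*. Any $t$ positions meet at most $t$ pairs, so each cell has the same $t$-marginals as its orbit.

*Packing.* Take $\lfloor(1-1/n)|\mathcal T_k|/N_k\rfloor$ copies of $D$, and permute the coordinates of each copy independently and uniformly. Consider the number of their points, with multiplicity, in a given large orbit. It is a sum of independent variables in $[0,N']$, with mean at most $(1-1/n)2^{m-r}$. By Chernoff's bound, it exceeds $2^{m-r}$ with probability at most
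$$\exp\big(-2^{m-r}/(3n^2N')\big),$$
which is doubly exponentially small. With high probability, then, no large orbit receives more points than it has cells.

The expected fraction of copies that meet an orbit which is not large is at most $N'e^{-c_2n}=o(1)$. Fix an outcome with no overloaded large orbit in which this fraction is $o(1)$, and discard those copies.

In each remaining copy, replace every point by a cell of its orbit, using no cell twice. The resulting sets are disjoint and have size $N_k$. Each has the $t$-marginals of a design averaged over the swap group, so each is a design. ∎

### B. Removing the rare types

We record amounts taken from the type classes as a polynomial $G(u)=\sum_kG_ku^k$ in $u=(u_1,\dots,u_d)$. Its *support* is the set of $k$ with $G_k\neq0$, and $\|G\|_1=\sum_k|G_k|$. The whole space corresponds to
$$S(u)=(1+u_1+\dots+u_d)^n=\sum_k|\mathcal T_k|u^k.$$
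For a vector $z$ with non-zero entries, put $u(z)=(z(a)/z(0))_{a=1}^d$.

Write $G\equiv G'$ at a point if the Taylor expansions there agree through total degree $t$. At a point $u$ with non-zero coordinates,
$$G\equiv0\iff\sum_kG_ku^kg(k)=0\ \text{ for all polynomials $g$ of degree at most }t,\tag{8}$$
because products of falling factorials span these polynomials.

Suppose that $A$ meets each $\mathcal T_k$ in a disjoint union of designs of total size $B_k$. Then
$$P^n\big(A\cap\{X^{(\mathcal J)}=\alpha\}\big)=P(0)^n\sum_kB_k\,u(P)^kg_\alpha(k),\tag{9}$$
where $g_\alpha(k)$ is the fraction of $\mathcal T_k$ showing $\alpha$ on $\mathcal J$. For $|\mathcal J|=t$, this is a polynomial in $k$ of degree at most $t$. By (8), **$A$ is secret for $P$ whenever $B$ agrees with a multiple of $S$ through degree $t$ at $u(P)$.**

A small type class cannot contribute to every preimage, so we must imitate $S$ without the small classes. For a positive distribution $Q$, define
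$$\mathrm{Fid}(T,Q)=\Big(\sum_a\sqrt{T(a)Q(a)}\Big)^2,\qquad\mathcal B_Q=\Big\{k:\ \mathrm{Fid}(k/n,Q)\ge1-\frac\mu2-\mu^2\Big\}.$$

For $T=k/n$ with $k\in\mathcal B_Q$, write $\sqrt{T/Q}=\sqrt{\mathrm{Fid}(T,Q)}+\xi$. Then $\mathbb E_Q\xi=0$ and $\mathbb E_Q\xi^2\le\mu/2+\mu^2$. So $T/Q=1+2\xi+O(\mu)$, $T-Q=O(\sqrt\mu)$ and $D(T\|Q)=O(\mu)$. By Cauchy–Schwarz,
$$H(T)=H(Q)-2\,\mathbb E_Q[\xi\ln Q]+O(\mu)\ge H(Q)-\sqrt{2V(Q)\mu}-O(\mu).\tag{10}$$
Also, $\mathcal B_Q$ contains every type within $O(t)$ of $nQ$, since such types have $1-\mathrm{Fid}=O(\mu^2)$.

**Proposition 4.** *Fix a positive distribution $Q$ and an integer $\nu\ge1$. For small $\mu$ there is a real polynomial*
$$S_Q(u)=\sum_{k\in\mathcal B_Q}(1+h_k)|\mathcal T_k|u^k,\qquad\max_k|h_k|=o(1),$$
*such that $S_Q\equiv S$ at $u(Q)$. Moreover, $S_Q\equiv0$ at $(\zeta_au_a(Q))_{a=1}^d$ whenever the $\zeta_a$ are $\nu$-th roots of unity, not all equal to one.*

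*Proof.* We need an $L^1$ estimate at length $n$, and we derive it from an $L^2$ estimate at length $2n$. Let $g$ be a real polynomial of degree at most $t$. All estimates below are uniform in $g$.

Let $G$ be the function on $\mathcal X^{2n}$ that equals $g(j/2)$ on sequences of type $j$. It has degree at most $t$. Let $p'(j)$ be the probability of type $j$ under $Q^{2n}$, and let $\|G\|$ be the norm in $L^2(Q^{2n})$.

*Distant types.* Suppose that $T=j/(2n)$ has $\mathrm{Fid}(T,Q)<1-\mu/2-\mu^2$. Put $\psi_\theta(a)=e^{i\theta_a}\sqrt{T(a)/Q(a)}$, with $\theta_0=0$. Then $\mathbb E|\psi_\theta|^2=1$ and $|\mathbb E\psi_\theta|^2\le\mathrm{Fid}(T,Q)$. By (2) and Hoeffding's inequality,
$$\big|\mathbb E[G\psi_\theta^{\otimes2n}]\big|^2\le e^{-n\mu^4}\|G\|^2\quad\text{for all }\theta.$$
As a function of $\theta$, this expectation has Fourier coefficient $g(j/2)\sqrt{p'(j)\,T^{2n}(\mathcal T_j)}$ at frequency $j$. Since $T^{2n}(\mathcal T_j)\ge1/\mathrm{poly}(n)$,
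$$p'(j)\,g(j/2)^2\le\mathrm{poly}(n)\,e^{-n\mu^4}\|G\|^2.\tag{11}$$

*Residue classes.* Let $\rho$ be a class of $\mathbb Z^d$ modulo $\nu$. The vectors $2k$ with $k\in\rho$ form a class modulo $2\nu$. Expand its indicator in characters. Each non-trivial character of the type is a function $\zeta^{\otimes2n}$ with $\zeta$ non-constant. Applying (3) to $G^2$ gives
$$\sum_{k\in\rho}p'(2k)\,g(k)^2=\big((2\nu)^{-d}+o(1)\big)\|G\|^2.\tag{12}$$

*Returning to length $n$.* By (1), $p'(2k)$ and $p_Q(k)^2$ agree up to polynomial factors, and there are polynomially many types. Put
$$\|g\|_\rho=\sum_{k\in\rho\cap\mathcal B_Q}p_Q(k)|g(k)|.$$
From (11), (12) and the definition of $\|G\|$, we obtain
$$\|g\|_\rho\ge\frac{\|G\|}{\mathrm{poly}(n)},\qquad\sum_kp_Q|g|\le\mathrm{poly}(n)\|G\|,\qquad\sum_{k\notin\mathcal B_Q}p_Q|g|\le\mathrm{poly}(n)e^{-n\mu^4/2}\|G\|.$$

Consider the linear functional
$$\lambda_\rho(g)=\nu^{-d}\sum_kp_Q(k)g(k)-\sum_{k\in\rho\cap\mathcal B_Q}p_Q(k)g(k).$$
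Expand the indicator of $\rho$ in characters and apply (3) at length $n$. The factor $o(1)$ in (3) is exponentially small, by the bound preceding it, so it absorbs the polynomial factors. We get $|\lambda_\rho(g)|\le o(1)\|g\|_\rho$.

By the Hahn–Banach theorem, $\lambda_\rho(g)=\sum_{k\in\rho\cap\mathcal B_Q}p_Q(k)h_kg(k)$ for numbers $h_k=o(1)$ that do not depend on $g$. Thus, for every $\rho$ and $g$,
$$\sum_{k\in\rho\cap\mathcal B_Q}p_Q(k)(1+h_k)g(k)=\nu^{-d}\sum_kp_Q(k)g(k).$$
Sum over $\rho$, first with weight one and then with weight $\prod_a\zeta_a^{\rho_a}$. Both claims follow from (8). ∎

### C. Satisfying all the conjugates

From now until the end of Section III, $P$ is algebraic. Call a real polynomial *balanced* if, for each $z\in\Gamma$, it agrees through degree $t$ at $u(z)$ with $c_zS$ for some $c_z\in\mathbb C$. An integer polynomial with this property at $P$ is automatically balanced, so we arrange balance before rounding. We need four preparations.

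*Conjugates of equal modulus.* Suppose that $z\in\Gamma$, $Q\in\Gamma_+$ and $\hat z=Q$. Then each $u_a(z)/u_a(Q)$ is a root of unity. This fact is known (see [17]), and we recall a proof.

The numbers $\beta=u_a(Q)$, $\gamma=u_a(z)$ and $\bar\gamma$ are Galois conjugates, and $\beta^2=\gamma\bar\gamma$. In a Galois number field containing them, associate to each number the vector of logarithms of its absolute values at all places, each normalized to extend a standard absolute value on $\mathbb Q$. The three vectors are permutations of each other, and the first is the midpoint of the other two. Strict convexity of the Euclidean norm makes them equal. By Kronecker's theorem, $\gamma/\beta$ is a root of unity.

Let $\nu$ be a common order of these finitely many roots of unity. We use this $\nu$ in Proposition 4.

*Interpolation.* The points $u(z)$, $z\in\Gamma$, are distinct. Choose a linear form $\vartheta$ with integer coefficients that takes distinct values $\vartheta_z$ on them, and put
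$$e_z(u)=\prod_{z'\ne z}\frac{\vartheta(u)-\vartheta_{z'}}{\vartheta_z-\vartheta_{z'}}.$$
Given functions $G^z$ analytic near $u(z)$, define
$$\mathcal I\big((G^z)_z\big)=\sum_{z\in\Gamma}e_z^{t+1}\,\mathrm{Tay}_z\big(G^ze_z^{-t-1}\big),\tag{13}$$
where $\mathrm{Tay}_z$ is the Taylor polynomial of degree $t$ at $u(z)$. This polynomial has degree less than $|\Gamma|(t+1)$. It satisfies $\mathcal I\equiv G^z$ at $u(z)$, and it depends only on the expansions of the $G^z$ through degree $t$.

Suppose that each $G^z$ is analytic and bounded by $U$ on the polydisc of radius $\mu$ about $u(z)$. There $|e_z|\ge1/2$, so Cauchy's estimates bound each Taylor coefficient in (13) by $2^{t+1}\mu^{-t}U$. Therefore
$$\|\mathcal I\|_1\le e^{O(\omega)}U.\tag{14}$$

*A positive polynomial.* Each $z\in\Gamma\setminus\Gamma_+$ has a coordinate $u_a(z)\notin[0,\infty)$. Take a monic real polynomial in $y$ that vanishes at these numbers and is positive on $[0,\infty)$. By Pólya's theorem [18], its product with a high power of $1+y$ has only positive coefficients. After scaling, we obtain a fixed polynomial $\varphi$, of degree at least $|\Gamma|$, with every coefficient at least one. Put
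$$\Phi(u)=\prod_{a=1}^d\varphi(u_a)^{t+1},\qquad w=(t+1)\deg\varphi,\qquad\mathcal W=\{0,\dots,w\}^d.$$
Then $\Phi$ has support $\mathcal W$, its coefficients there are at least one, and $\|\Phi\|_1=e^{O(t)}$. Also $\Phi\equiv0$ at $u(z)$ for every $z\in\Gamma\setminus\Gamma_+$. Every polynomial (13) is supported on $\mathcal W$.

*The types we use.* For a constant $C_3$ chosen below, let
$$\mathcal U=\big\{T:\ \min_aT(a)\ge2\eta,\ \ H(T)\ge H_\mu-C_3\mu\ln(1/\mu)\big\}.$$
This set of distributions is convex. Let $\mathcal K$ be the set of $k\in\mathbb Z^d$ within $\ell_\infty$-distance $1/2$ of $(nT(a))_{a=1}^d$ for some $T\in\mathcal U$. Put $\mathcal D=\mathcal K+\mathcal W$.

Any two points of $\mathcal K$ are joined by a path in $\mathcal K$ with steps of $\ell_\infty$-length at most one. Every $j\in\mathcal D$ is a type with all letter counts at least $\eta n$, and
$$|\mathcal T_j|\ge e^{nH_\mu-C_3\omega-O(t)},\qquad e^{-O(t)}\le\frac{|\mathcal T_j|}{|\mathcal T_k|}\le e^{O(t)}\quad(k\in\mathcal K,\ j\in k+\mathcal W).\tag{15}$$
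By (10), $\mathcal B_Q\subseteq\mathcal K$ for all $Q\in\Gamma_+$ when $C_3\ge1$. These sets are disjoint for small $\mu$.

**Proposition 5.** *For a suitable $C_3$ there is a balanced polynomial $F$, supported on $\mathcal D$, such that*
$$e^{-O(\omega)}\le F_j/|\mathcal T_j|\le1+o(1)\ \text{ on }\mathcal D,\qquad F_j/|\mathcal T_j|=1+o(1)\ \text{ on }\mathcal B_P.$$

*Proof.* We choose constants $C_1,C_2,C_3$ in this order. The implicit constants in (15)–(17) depend on none of them. Start from $\sum_{Q\in\Gamma_+}S_Q+\Psi$, where
$$\Psi=e^{-C_1\omega}\,\Phi\sum_{k\in\mathcal K}|\mathcal T_k|u^k.$$
The term $\Psi$ provides a positive margin. By (15),
$$e^{-C_1\omega-O(t)}\le\Psi_j/|\mathcal T_j|\le e^{-C_1\omega+O(t)}\quad\text{on }\mathcal D.\tag{16}$$

We now cancel the unwanted Taylor expansions. Let $G$ be supported on types, with $|G_j|\le\beta|\mathcal T_j|$. For $z\in\Gamma$ and $k\in\mathcal K$, apply (13) to $-u^{-k}G$ at $z$ and to zero at the other conjugates, and multiply by $u^k$. The result $E$ is supported on $k+\mathcal W$. It satisfies $E\equiv-G$ at $u(z)$ and $E\equiv0$ at the other conjugates.

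On the polydisc about $u(z)$ we have $|u^{j-k}|\le e^{O(t)}|u(z)^{j-k}|$. Moreover, $|\mathcal T_j||u(z)^{j-k}|=|\mathcal T_k|\,p_{\hat z}(j)/p_{\hat z}(k)$. So (14) and (15) give
$$\frac{|E_i|}{|\mathcal T_i|}\le e^{O(\omega)}\,\beta\,\max_{j:\,G_j\ne0}\frac{p_{\hat z}(j)}{p_{\hat z}(k)}\qquad(i\in k+\mathcal W).\tag{17}$$

*Cancelling $\Psi$ at each $Q\in\Gamma_+$.* Take $k$ nearest to $nQ$. Then $p_Q(k)\ge1/\mathrm{poly}(n)$ and $k+\mathcal W\subseteq\mathcal B_Q$. For large $C_1$, (16) and (17) make the correction $o(|\mathcal T_i|)$. This is negligible beside the coefficients of $S_Q$. At the other conjugates, $\Psi\equiv0$ already.

*Cancelling $S_Q$ at each $z\ne Q$.* If $\hat z=Q$, then $S_Q\equiv0$ at $u(z)$ by the choice of $\nu$. Otherwise let $T^*$ minimize $D(T\|\hat z)$ over $T\in\mathcal B_Q/n$. For small $\mu$, this minimum is at least a constant $c_3>0$. Put
$$\delta=C_2\mu\ln(1/\mu),\qquad T'=(1-\delta)T^*+\delta\hat z.$$
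Convexity of divergence and concavity of entropy give
$$D(T'\|\hat z)\le D(T^*\|\hat z)-c_3\delta,\qquad H(T')\ge H(T^*)-\delta\ln|\mathcal X|.$$
By (10), $T'\in\mathcal U$ once $C_3$ is large in terms of $C_2$.

Take $k$ nearest to $nT'$. By (1), the right side of (17) is at most $e^{O(\omega)-c_3C_2\omega}$. Choose $C_2$ so large that, at every $i$, these corrections have total absolute value at most $\Psi_i/2$.

After all corrections are added, the polynomial agrees through degree $t$ with $S$ at the positive conjugates and with $0$ at the others. Since $\Gamma$ is closed under complex conjugation, this remains true when we take real parts of the coefficients. The resulting $F$ has the stated bounds, by Proposition 4 and (16). ∎

### D. Rounding

**Proposition 6.** *For every balanced polynomial $G$ supported on $\mathcal D$, there is a balanced polynomial $B$ supported on $\mathcal D$ with $B_j\in N_j\mathbb Z$ and $|B_j-G_j|\le e^{O(\omega)}$ for all $j\in\mathcal D$.*

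*Proof.* Let $\mathcal V$ be the real vector space of balanced polynomials supported on $\mathcal D$. We find a spanning set with small coefficients, small denominators and supports of diameter $O(t)$.

For $k\in\mathcal K$, let $R_kG=u^k\,\mathcal I(u^{-k}G)$, using the same function at every conjugate. The linear map $R_k$ preserves the expansions through degree $t$ at all $u(z)$, and depends only on them. Hence $R_kR_{k'}=R_k$.

*Generators of the first kind* are the polynomials
$$u^j-R_ku^j\qquad(k\in\mathcal K,\ j\in\mathcal D,\ \|j-k\|_\infty\le w+1).$$
They lie in $\mathcal V$. Fix $\kappa\in\mathcal K$. If $G$ is supported on $k'+\mathcal W$ with $k'\in\mathcal K$, apply the maps $R_k$ successively along a path from $k'$ to $\kappa$. Each step changes the polynomial by a combination of these generators, and the final result is $R_\kappa G$. By linearity, $G-R_\kappa G$ is in their span for every $G$ supported on $\mathcal D$.

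*Generators of the second kind* account for $R_\kappa G$. Let $J^z$ be $u^{-\kappa}S$ divided by its value at $u(z)$. In the variable $y=u-u(z)$,
$$J^z=\Big(1+z(0)\sum_{a=1}^dy_a\Big)^n\prod_{a=1}^d\Big(1+\frac{y_a}{u_a(z)}\Big)^{-\kappa_a}.\tag{18}$$
If $G\in\mathcal V$, then $R_\kappa G=u^\kappa\,\mathcal I((\gamma_zJ^z)_z)$ for numbers satisfying $\gamma_{\bar z}=\overline{\gamma_z}$. As $\beta$ runs over an integral basis of $\mathbb F$, the vectors $(\sigma\beta)_\sigma$ span all such $(\gamma_z)$ over $\mathbb R$. So the polynomials
$$u^\kappa\,\mathcal I\big((\sigma(\beta)J^{\sigma P})_\sigma\big)\in\mathcal V$$
complete a spanning set of $\mathcal V$.

*Sizes.* Every generator has support of diameter $O(t)$. The functions $u^{j-k}$ and $J^z$ used above are at most $e^{O(t)}$ on the polydiscs. By (14), every generator has $\ell_1$-norm at most $e^{O(\omega)}$.

*Denominators.* For each generator, any automorphism of $\overline{\mathbb Q}$ permutes the summands of (13). The coefficients are therefore rational.

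Expand $u^{j-k}$, $e_z^{\pm(t+1)}$ and (18) by the binomial series. All exponents are integers, so all binomial coefficients are integers. Each coefficient of a generator is thus an integer polynomial, of degree $O(t)$, in the finitely many numbers
$$\sigma\beta,\qquad z(0),\qquad u_a(z)^{\pm1},\qquad(\vartheta_z-\vartheta_{z'})^{-1}.$$
Let $\Delta$ be a positive integer whose product with each of these is an algebraic integer. Then $\Delta^{O(t)}$ clears all denominators.

Multiply each generator by this power of $\Delta$, and by the least common multiple of the $N_j$ over its support. Its $j$-th coefficient now lies in $N_j\mathbb Z$. By Proposition 3(ii), its norm is still at most $e^{O(\omega)}$.

Choose a basis of $\mathcal V$ among these polynomials. It has at most $(n+1)^d$ elements. Rounding the coordinates of $G$ in this basis to integers gives $B$. ∎

### E. A scheme with absolute symbol secrecy

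Let $c=e^{-nH_\mu+C_4\omega}$, and apply Proposition 6 to $cF$. By (15) and Proposition 5, $cF_j\ge e^{C_4\omega-O(\omega)}$ on $\mathcal D$. For a large constant $C_4$ we therefore have
$$B_j=(1+o(1))\,cF_j>0\quad\text{uniformly on }\mathcal D.$$
For small $\mu$, $c$ is exponentially small. Put $M=\lfloor(1-\delta_n)/c\rfloor$, where $\delta_n\to0$. If $\delta_n$ decreases slowly enough, Proposition 3 supplies at least $MB_j/N_j$ disjoint designs in $\mathcal T_j$ for every $j\in\mathcal D$.

**Scheme 1.** Form disjoint sets $A_1,\dots,A_M$, each consisting of $B_j/N_j$ designs from $\mathcal T_j$ for every $j\in\mathcal D$. Let $A_0$ contain all other sequences.

*Encoding:* Output the index $y$ for which $X^n\in A_y$.

*Decoding:* For $y\ge1$, list the members of $A_y$ with empirical entropy at most $H(P)+n^{-1/4}$. For $y=0$, start from the empty list. Pad all lists to a common size.

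**Proposition 7.** *For algebraic $P$ and small $\mu$, Scheme 1 has zero leakage on every $t$ symbols and vanishing error probability. Its rate and normalized list size satisfy*
$$R=H_\mu-C_4\mu\ln(1/\mu),\qquad L\ln|\mathcal X|=H(P)-R.$$

*Proof.* Since $B$ is balanced, (9) shows that $A_1,\dots,A_M$ are secret for $P$. Condition (4) is additive and holds for $\mathcal X^n$, so $A_0$ is secret too.

The sets $A_1,\dots,A_M$ cover a fraction $1-o(1)$ of every type class in $\mathcal B_P$. The type of $X^n$ lies in $\mathcal B_P$ and passes the entropy test with probability $1-o(1)$. Hence the error probability vanishes.

There are $M+1$ codewords, which gives the rate. Finally, $B_j\le2c|\mathcal T_j|$, so lists of size $c\,e^{nH(P)+o(n)}$ suffice by (1). ∎

This completes the proof of Proposition 1.

**Remark 2.** The relation $R=H(P)-L\ln|\mathcal X|$ is the optimal tradeoff of [1] without any secrecy constraint. At this list size, secrecy costs no additional rate.

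## IV. List-source codes for arbitrary probabilities

Some arithmetic hypothesis is needed for exact secrecy. The following observation is essentially that of [7], [8].

**Proposition 8.** *If $P(1),\dots,P(d)$ are algebraically independent over $\mathbb Q$, then $\Lambda(\mu)=H(P)$ for all $0<\mu\le1$.*

*Proof.* If (4) holds for $P$, it holds for all distributions $Q$. The derivative of $Q^n(A)$ in the direction that moves mass from $0$ to $a$ is
$$\sum_i\big(Q^n(A\mid X_i=a)-Q^n(A\mid X_i=0)\big)=0.$$
So $Q^n(A)$ is constant on the simplex, and at a vertex it equals $0$ or $1$. The encoder is therefore constant, and its single list must have exponent at least $H(P)$. A list of typical sequences attains this. ∎

Propositions 1 and 8 together cover every binary source. We now show that an exponentially small leakage removes the dependence on arithmetic, while the square-root term remains.

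**Definition 3.** Define $\tilde\Lambda(\mu)$ as in Definition 1, with the weaker requirement $I(X^{(\mathcal J)};Y)\le\mu^{4\mu n}=e^{-4\omega}$.

**Proposition 9.** *For every positive distribution $P$ there is a constant $C$ such that, for all sufficiently small $\mu>0$,*
$$\tfrac12\mu\ln\tfrac1\mu-C\mu\;\le\;\tilde\Lambda(\mu)-\sqrt{2V(P)\mu}\;\le\;C\mu\ln\tfrac1\mu.$$

*Proof.* *Converse.* We pass from marginals to low-degree functions, in the spirit of [19]. The leakages of all sets $\mathcal J$ of size $t$ sum to at most $e^{-3\omega+O(t)}$. By Markov's inequality, with probability at least $1-1/n$ the codeword $y$ satisfies
$$D\big(P_{X^{(\mathcal J)}\mid Y=y}\,\big\|\,P^t\big)\le e^{-3\omega+O(t)}\quad\text{for all }|\mathcal J|=t.$$
Call such codewords good. Let $A$ be the preimage of one, and put $\phi=\mathbf 1_A/P^n(A)-1$. By Pinsker's inequality,
$$\big\|\mathbb E[\phi\mid X^{(\mathcal J)}]\big\|_\infty\le e^{-3\omega/2+O(t)}\quad\text{for all }|\mathcal J|\le t.$$
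The orthogonal decomposition of $\phi$ gives
$$\Pi_t\phi=\sum_{|\mathcal J|\le t}\ \sum_{\mathcal J'\subseteq\mathcal J}(-1)^{|\mathcal J\setminus\mathcal J'|}\,\mathbb E[\phi\mid X^{(\mathcal J')}].$$
Hence $\|\Pi_t\phi\|_\infty\le e^{-\omega/2+O(t)}\le n^{-2}$.

For $G$ of degree at most $t$, we have $\mathbb E[G\mid A]-\mathbb EG=\mathbb E[G\,\Pi_t\phi]$. So (5) holds with $Q=P$, and Proposition 2 bounds the number of good codewords. Their lists together have probability $1-o(1)$, and we conclude as in Section II-C.

*Achievability.* Take $\eta=\min_aP(a)/3$, and apply Proposition 4 with $Q=P$ and $\nu=1$. Put
$$c=\exp\Big(-nH(P)+n\sqrt{2V(P)\mu}+C_5\omega\Big),\qquad B_j=N_j\Big\lfloor\frac{c(1+h_j)|\mathcal T_j|}{N_j}\Big\rfloor\quad(j\in\mathcal B_P).$$
By (10), for a large constant $C_5$ the relative rounding errors are at most $e^{-5\omega}$. Run Scheme 1 with these $B_j$, with $\mathcal B_P$ in place of $\mathcal D$, and with $\delta_n\ge1/n$. The error and list size estimates in Proposition 7 apply with this $c$.

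All terms in (9) are non-negative, and $S_P\equiv S$ at $u(P)$. Consequently
$$\Pr[Y=y\mid X^{(\mathcal J)}=\alpha]=\begin{cases}c\,\big(1+O(e^{-5\omega})\big),&y\ge1,\\[2pt]1-Mc+O(e^{-5\omega}),&y=0.\end{cases}$$
Since $1-Mc\ge1/n$, every ratio $\Pr[Y=y\mid X^{(\mathcal J)}=\alpha]/\Pr[Y=y]$ is $1+O(ne^{-5\omega})$. The mutual information is the mean logarithm of this ratio, so it is at most $e^{-4\omega}$ for large $n$. ∎

## V. Applications and practical considerations

### A. Secrecy available from a given list size

Since $\Lambda$ is non-decreasing, Proposition 1 can be inverted. For a non-uniform rational source, the best absolute symbol secrecy at normalized list size $L$ is asymptotic to
$$\frac{(L\ln|\mathcal X|)^2}{2V(P)}\qquad(L\to0).$$
For a coin of bias $1/3$ this is $9L^2/4$, whereas the upper bound in [1] is about $1.09L$.

### B. The encrypted part of a two-phase scheme

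In the pre-caching protocol of [1], the codeword is sent in the clear, and data identifying the message within its list is encrypted later. If the first phase must reveal nothing about any $\mu n$ symbols, the least rate of this data is $\Lambda(\mu)$. For small $\mu$, the fraction to be encrypted has order $\mu\ln(1/\mu)$ for a uniform source, and order $\sqrt\mu$ for every other rational source. Scheme 1 attains these orders, but it is an existence result and we do not claim an efficient implementation.

### C. A nearly fair coin with a large cost

Let $P(1)=(3+\sqrt3)/10\approx0.473$, so that the entropy is about $0.998$ bits. The conjugate coin has bias $(3-\sqrt3)/10\approx0.127$ and entropy about $0.549$ bits. Proposition 1 shows that exactly hiding any positive fraction of the symbols requires $L>0.449$. For the conjugate coin itself, the required $L$ tends to zero with $\mu$.

In general, an algebraic source has $\Lambda(\mu)\to0$ as $\mu\to0$ exactly when no distribution in $\Gamma_+$ has smaller entropy than $P$.

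## VI. Conclusions

For every memoryless source with algebraic probabilities, we determined the list exponent needed to hide each set of $\mu n$ symbols exactly, for small $\mu$ and up to a term of order $\mu\ln(1/\mu)$. For non-uniform rational sources the leading cost is $\sqrt{2V\mu}$. For algebraic sources the cost is set by the least favorable conjugate distribution. With leakage $\mu^{4\mu n}$, the rational formula holds for all sources.

We have not determined the constant in the $\mu\ln(1/\mu)$ term, which for a fair coin is tied to the gap between the Rao and Gilbert–Varshamov bounds. Exact secrecy also remains open for non-binary sources that are covered by neither Proposition 1 nor Proposition 8.
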